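# SHARP RELATIVE ERROR BOUNDS FOR LEARNED IMPORTANCE SAMPLING ON MARKOV CHAINS WITH ARBITRARY CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An importance sampling estimator whose transition matrix is learned has a random relative error. Tuffin and Ridder (2012) proved that this error is bounded in probability if the learned matrix is within constant factors of the zero-variance one, the state space is fixed and finite, and all cycles have vanishing probability. We give a criterion for hitting probabilities of any countable Markov chain. Let $V$ be the squared relative error and $\kappa$ the expected sum of the one-step chi-square divergences along a zero-variance path, both maximized over the starting state. We prove that $\kappa<1/2$ forces $V<\infty$, and that $|\kappa-V|\le V\sqrt{V/(1+V)}$ whenever $V<\infty$. These bounds and the constant $1/2$ are optimal, and they extend to all moments. For finite chains, we deduce that a staged and smoothed cross-entropy method reaches a prescribed relative error, with a prescribed probability, from a number of trajectories that is polynomial in the number of states and independent of the transition probabilities. The length of these trajectories is not bounded.

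## 1 INTRODUCTION

The probability that a Markov chain reaches a failure set before it regenerates is a basic quantity in reliability and queueing. When it is small, it is commonly estimated by *importance sampling* (IS). One then asks for *bounded relative error* (BRE), or even vanishing relative error, as a rarity parameter $\varepsilon$ goes to zero; see L'Ecuyer et al. (2010). For highly reliable Markovian systems, conditions for these properties were given by Shahabuddin (1994), Nakayama (1996), and L'Ecuyer and Tuffin (2011). Their models exclude *high-probability cycles*, that is, cycles whose probability does not vanish with $\varepsilon$. Such cycles can make the variance infinite. They have been handled by specially designed schemes (Juneja and Shahabuddin 2001) or removed by preprocessing (Reijsbergen et al. 2018).

The IS matrix can also be learned, for instance by the *cross-entropy* (CE) method. Ridder (2010) showed that the exact CE solution is the zero-variance matrix, and Kollman et al. (1999) proved exponential convergence of another adaptive scheme on a fixed chain. To account for the randomness of a learned matrix, Tuffin and Ridder (2012), abbreviated TR below, introduced *probabilistic bounded relative error* (P-BRE). Their main result for Markov chains, Proposition 3, derives weak P-BRE from entrywise closeness to the zero-variance matrix, on a fixed finite state space without high-probability cycles. They leave open conditions for the property in expectation, and their Remark 2 raises the issue of a learning effort that does not grow with the rarity.

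This paper makes three contributions.

- Our main result, Theorem 1, is an optimal two-sided comparison between the relative moments of an IS estimator and a sum of one-step divergences. It holds on any countable state space, with no assumption on cycles or on ratios of transition probabilities. It gives sufficient conditions and necessary conditions for all three forms of P-BRE. It also gives a necessary and sufficient condition for the relative error to vanish uniformly in the starting state.
- On a fixed finite state space, Theorem 2 contains Proposition 3 of TR and extends it to chains with high-probability cycles.
- For finite chains, Theorems 3 and 4 bound the number of trajectories needed by a smoothed CE method that starts paths from every state. In Theorem 4 this number depends only on the accuracy, the confidence level and the size of the transition graph.

The usual bound on a moment of a path likelihood ratio multiplies worst-case one-step moments over a fixed horizon; see Chen et al. (2026) for a recent use. It gives nothing when path lengths are unbounded. Closer in spirit to Theorem 1 are the lemma of Khas'minskii (1959) and the reverse Hölder inequality for exponentials of continuous BMO martingales (Kazamaki 1994). For dyadic weights, our sum of divergences corresponds to the sum of Buckley (1993), which Beznosova and Reznikov (2012) compare with an entropy constant. Our proof uses the Bellman function technique of that literature. To our knowledge, the sharp comparison for arbitrary transition kernels is new.

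Section 2 presents the model and shows why entrywise conditions fail. Section 3 gives the definitions, and Section 4 proves the main result. Section 5 treats highly reliable systems, Section 6 the CE method, and Section 7 the $M/M/1/b$ queue.

## 2 MARKOV MODEL AND THE ISSUE OF HIGH-PROBABILITY CYCLES

Consider a Markov chain with nominal matrix $\bar\theta$ on a countable space partitioned as $\mathscr S=U\cup B\cup O$. The chain is stopped at the first time $T$ at which it leaves $U$, and $B$ is the failure set. In a reliability model, $O$ consists of the perfect state, and the starting state $s\in U$ is a copy of it that is never re-entered. All these objects may depend on $\varepsilon$.

For a nonnegative matrix $Q$ and a path $\mathbf x$, let $Q(\mathbf x)$ be the product of the entries of $Q$ along $\mathbf x$. The *$Q$-weight* of a set $\mathscr A$ of paths is $Q(\mathscr A)=\sum_{\mathbf x\in\mathscr A}Q(\mathbf x)$. Let $\mathscr X_i$ be the set of stopped paths from $i$ that end in $B$ and have $\bar\theta(\mathbf x)>0$. The hitting probability is $\mu_i=\bar\theta(\mathscr X_i)$, so that $\mu=1$ on $B$ and $\mu=0$ on $O$. Put $U_+=\{i\in U:\mu_i>0\}$ and assume $s\in U_+$. The zero-variance matrix is

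$$P_{ij}=\bar\theta_{ij}\,\mu_j/\mu_i,\qquad i\in U_+ .$$

Its path law from $i$, denoted by $\mathbb P_i^*$, is the nominal law conditioned on $\mathscr X_i$.

An *IS matrix* is a transition matrix $\theta$ with $\theta_{ij}>0$ whenever $P_{ij}>0$. If $\mathbf X$ is simulated from $i$ under $\theta$, then $Z_i=I\{\mathbf X\in\mathscr X_i\}\,\bar\theta(\mathbf X)/\theta(\mathbf X)$ is unbiased for $\mu_i$. Fix $p>1$ and define $R_{ij}=P_{ij}^p\theta_{ij}^{1-p}$, with $R_{ij}=0$ if $P_{ij}=0$. The relative moment of order $p$ is

$$v_i=\mathbb E_\theta[Z_i^p]/\mu_i^p=R(\mathscr X_i)\in[1,\infty].$$

With $v=1$ on $B$, conditioning on the first step gives

$$v_i=\sum_jR_{ij}v_j,\qquad i\in U_+. \tag{1}$$

For $p=2$, the squared relative error is $\mathrm{RE}_i^2=v_i-1$.

Proposition 3 of TR is based on a bound for the ratios $P_{ij}/\theta_{ij}$. Without the cycle assumption, it is not even enough that these ratios tend to 1.

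**Example 1** Let $U=\{1,2\}$, $B=\{b\}$ and $O=\{0\}$. For $i,j\in U$, take $\bar\theta_{ij}=(1-\varepsilon)/2$, $\bar\theta_{ib}=\varepsilon^2$ and $\bar\theta_{i0}=\varepsilon-\varepsilon^2$. Then $\mu_i=\varepsilon$, $P_{ij}=(1-\varepsilon)/2$ and $P_{ib}=\varepsilon$. Choose

$$\theta_{i1}=(1+\delta)P_{i1},\qquad \theta_{i2}=(1-\delta)P_{i2},\qquad \theta_{ib}=\varepsilon .$$

For $p=2$ we get $R_{i1}+R_{i2}=(1-\varepsilon)/(1-\delta^2)$, so the variance is infinite exactly when $\delta^2\ge\varepsilon$. For $\delta=\sqrt\varepsilon$, all ratios $P_{ij}/\theta_{ij}$ tend to 1. The Kullback-Leibler divergence between the path laws tends to $1/2$, so it does not detect the infinite variance either. $\square$

## 3 PROBABILISTIC ROBUSTNESS AND DIVERGENCE DEFINITIONS

Let $\widehat\theta(\varepsilon)$ be random IS matrices, produced by a presimulation with law $\overline{\mathbb P}$. Write $V=\sup_{i\in U_+}\mathrm{RE}_i^2$. We recall the three properties of TR, stated for small $\varepsilon$ as in the proof of their Proposition 3.

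**Definition 1** A family of random variables $Y(\varepsilon)\in[0,\infty]$ is *bounded*

A. *in expectation*, if $\overline{\mathbb E}[Y(\varepsilon)]=O(1)$ as $\varepsilon\to0$;

B. *in the weak sense*, if for each $\alpha<1$ there are $K<\infty$ and $\varepsilon_0>0$ such that $\overline{\mathbb P}(Y(\varepsilon)\le K)\ge\alpha$ for all $\varepsilon<\varepsilon_0$;

C. *in the strong sense*, if for each $\alpha<1$ there are $K<\infty$ and $\varepsilon_0>0$ such that $\overline{\mathbb P}(\sup_{\varepsilon<\varepsilon_0}Y(\varepsilon)\le K)\ge\alpha$.

The estimators have *P-BRE* in one of these senses if $\mathrm{RE}_s^2$ is bounded in that sense. They have *uniform P-BRE* if $V$ is.

Example 1 suggests that the error in a row should be counted as often as the row is used.

**Definition 2** The *one-step divergence* at $i\in U_+$, its expected sum along a zero-variance path, and the *accumulated divergence* are

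$$c_i=\sum_jR_{ij}-1,\qquad u_i=\mathbb E_i^*\Big[\sum_{t<T}c_{X_t}\Big],\qquad \kappa=\sup_{i\in U_+}u_i .$$

For $p=2$, $c_i$ is the chi-square divergence between the $i$-th rows of $P$ and $\theta$. Under the zero-variance law, let $\pi_i$ be the probability of visiting $i$ from $s$, and $f_i$ the probability of returning to $i$ from $i$. The mean number of visits to $i$ from $i$ is $G_i=1/(1-f_i)$. Hence

$$u_s=\sum_{i\in U_+}\pi_iG_ic_i,\qquad \kappa\le\sum_{i\in U_+}G_ic_i . \tag{2}$$

## 4 NECESSARY CONDITIONS AND SUFFICIENT CONDITIONS FOR P-BRE

The function $r\mapsto r^{p-1}(p-(p-1)r)$ increases from 0 to 1 on $[0,1]$ and decreases back to 0 on $[1,p/(p-1)]$. For $M\in[1,\infty]$, let $r_-(M)\le1\le r_+(M)$ be the points at which it equals $1/M$. Both satisfy

$$r^p-\frac1M=p\,r^{p-1}(r-1),\qquad \Big(1-\frac1M\Big)r^{1-p}=r^{1-p}+(p-1)r-p . \tag{3}$$

**Theorem 1** *Let $\mathscr S$ be countable, $\theta$ an IS matrix, $p>1$, and $M=\sup_{i\in U_+}v_i\in[1,\infty]$. Then*

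$$\Big(1-\frac1M\Big)\,r_+(M)^{1-p}\;\le\;\kappa\;\le\;\Big(1-\frac1M\Big)\,r_-(M)^{1-p}. \tag{4}$$

*In particular, $\kappa<(1-1/p)^{p-1}$ implies $M<\infty$. Both bounds and this threshold are best possible.*

*Proof.* Since $P_{ij}=R_{ij}^{1/p}\theta_{ij}^{1-1/p}$, Hölder's inequality gives, for every $\varphi\ge0$,

$$\sum_jP_{ij}\varphi_j^{1/p}\le\Big(\sum_jR_{ij}\varphi_j\Big)^{1/p}. \tag{5}$$

Taking $\varphi=1$ shows that $c_i\ge0$. We set $u=0$ on $B$, so that $u_i=c_i+\sum_jP_{ij}u_j$ on $U_+$.

*Lower bound.* We may assume $\kappa<\infty$. Define $v^0=1$ and $v_i^{k+1}=\sum_jR_{ij}v_j^k$ on $U_+$, keeping $v^k=1$ on $B$. Because $0\le c_i\le\kappa$, this sequence is nondecreasing and $M_t=\sup_iv_i^t\le(1+\kappa)^t$ is finite. Also, $v_i^t$ is at least the $R$-weight of the paths of $\mathscr X_i$ of length at most $t$. Thus $M\le\lim_tM_t$.

Fix $t$ with $M_t>1$, and put

$$r=r_+(M_t),\qquad a=\frac{r^pM_t-1}{r^p-1},\qquad C=\frac{a}{p\,(a-M_t)^{1-1/p}} .$$

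Then $a>M_t$ and $a-1=r^p(a-M_t)$. For $k<t$, inequality (5) and the concavity of $y\mapsto y^{1/p}$ give

$$\sum_jP_{ij}(a-v_j^k)^{1/p}\le(a-v_i^{k+1}+ac_i)^{1/p}\le(a-v_i^{k+1})^{1/p}+Cc_i .$$

By induction on $k$, using $u=c+Pu$, we obtain

$$(a-1)^{1/p}-(a-v_i^k)^{1/p}\le Cu_i,\qquad k\le t. \tag{6}$$

Take $k=t$ and the supremum over $i$. With (3), this yields

$$\kappa\ge\frac{p(r-1)(a-M_t)}{a}=\frac{p(r-1)(M_t-1)}{r^pM_t-1}=\Big(1-\frac1{M_t}\Big)r^{1-p}.$$

So the lower bound in (4) holds with $M_t$ in place of $M$, trivially so if $M_t=1$. By the second identity in (3), that bound is a continuous increasing function of $M\in[1,\infty]$. Letting $t\to\infty$ proves it for $M$. At $M=\infty$ its value is $(1-1/p)^{p-1}$.

*Upper bound.* There is nothing to prove if $M=\infty$. If $M=1$, then (1) gives $c=0$. Otherwise put

$$r=r_-(M),\qquad a=\frac{1-r^pM}{1-r^p},\qquad C=\frac{a}{p\,(M-a)^{1-1/p}} .$$

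Here $0<a<1$ by (3), and $1-a=r^p(M-a)$. From (1), (5) and concavity,

$$\sum_jP_{ij}(v_j-a)^{1/p}\le(v_i-a-ac_i)^{1/p}\le(v_i-a)^{1/p}-Cc_i .$$

Sum this along the zero-variance chain up to time $t\wedge T$, use $1\le v\le M$, and let $t\to\infty$. We get $Cu_i\le(M-a)^{1/p}-(1-a)^{1/p}$, that is,

$$u_i\le\frac{p(1-r)(M-a)}{a}=\Big(1-\frac1M\Big)r^{1-p}.$$

Optimality is shown in the next example. $\square$

**Example 2** Let $U=\{s\}$, $B=\{b\}$ and $O=\{0\}$, with $\bar\theta_{ss}=1-\varepsilon$, $\bar\theta_{sb}=\varepsilon^2$ and $\bar\theta_{s0}=\varepsilon-\varepsilon^2$. Then $P_{sb}=\varepsilon$. Take $\theta_{sb}=r\varepsilon$ and $\theta_{ss}=1-r\varepsilon$ for a constant $r>0$. We have

$$R_{sb}=\varepsilon r^{1-p},\qquad R_{ss}=1-\varepsilon\,(p-(p-1)r)+O(\varepsilon^2).$$

Hence $\kappa=c_s/\varepsilon\to r^{1-p}+(p-1)r-p$. If $r<p/(p-1)$, then $1/M=(1-R_{ss})/R_{sb}\to r^{p-1}(p-(p-1)r)$. By (3), the choices $r<1$ attain the upper bound of (4) in the limit, and the choices $r>1$ attain the lower bound. If $r>p/(p-1)$, then $M=\infty$ for small $\varepsilon$, while the limit of $\kappa$ can be arbitrarily close to $(1-1/p)^{p-1}$. $\square$

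From now on $p=2$. Then $M=1+V$ and $r_\pm=1\pm\xi$, where $\xi=\sqrt{1-1/M}$. Theorem 1 reads

$$\frac{\xi^2}{1+\xi}\le\kappa\le\frac{\xi^2}{1-\xi}.$$

For finite $V=\xi^2/(1-\xi^2)$, this is $|\kappa-V|\le\xi V$. We shall use two consequences:

$$\kappa\le2V,\qquad\text{and}\qquad V\le\frac{3\kappa}{2(1-2\kappa)}\quad\text{if }\kappa<\tfrac12 . \tag{7}$$

For the second, let $y=\xi^2/(1+\xi)\le\kappa$. Then $V=y/(1-\xi)$ and $1-2y=(1-\xi)(1+2\xi)/(1+\xi)\le\frac32(1-\xi)$.

There are also bounds for the single starting state $s$.

**Proposition 1** *For every IS matrix,*

$$\mathrm{RE}_s^2\ge\frac12\sum_{i\in U_+}\pi_i^2G_ic_i .$$

*If $\kappa<1/2$, then also*

$$\mathrm{RE}_s^2\le\frac{3}{1-2\kappa}\sum_{i\in U_+}\pi_iG_ic_i .$$

*Proof.* Equation (1) can be written $v-1=c+R(v-1)$. Iterating it gives $\mathrm{RE}_s^2\ge\sum_i\sum_{t\ge0}(R^t)_{si}\,c_i$. By the Cauchy-Schwarz inequality, $R(\mathscr A)\ge P(\mathscr A)^2$ for any set of paths with $\theta(\mathscr A)\le1$. Apply this to the first-passage paths from $s$ to $i$, and to the first-return paths at $i$. It follows that

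$$\sum_{t\ge0}(R^t)_{si}\ge\frac{\pi_i^2}{1-f_i^2}\ge\frac{\pi_i^2G_i}2,$$

which proves the first bound.

For the second, take $i=s$ and $k=t$ in (6), and multiply by $\sqrt{a-1}+\sqrt{a-v_s^t}\le2\sqrt{a-1}$. This gives $v_s^t-1\le ar\,u_s$. By (3), $ar=2r^2M_t/(r+1)\le8M_t/3$. The lower bound in (4) was proved for $M_t$, so the derivation of (7) gives $M_t\le1/(1-2\kappa)$. Let $t\to\infty$ and use (2). $\square$

We now apply these deterministic bounds to learned matrices.

**Proposition 2** *Let $\widehat\theta(\varepsilon)$ be random IS matrices on countable state spaces, which may depend on $\varepsilon$. Statements (i) and (ii) hold in each of the three senses of Definition 1.*

*(i) If $1/\max(1-2\kappa,0)$ is bounded, the estimators have uniform P-BRE.*

*(ii) Uniform P-BRE implies that $\kappa$ is bounded. P-BRE implies that $\sum_i\pi_i^2G_ic_i$ is bounded.*

*(iii) $V\to0$ in probability if and only if $\kappa\to0$ in probability.*

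*Proof.* Apply (7) and Proposition 1 to each realization of $\widehat\theta(\varepsilon)$. $\square$

**Remark 1** No condition on the value of $\kappa$ alone can close the gap between (i) and (ii). In Example 2, every limit of $\kappa$ above $1/2$ occurs both with BRE, for some $r<1$, and with infinite variance, for some $r>2$. For finite chains, Proposition 3(ii) below shows that one more learning step turns a bounded $\kappa$ into a small relative error with high probability.

## 5 HIGHLY RELIABLE MARKOVIAN SYSTEMS

Assume here that $\mathscr S$ is finite and fixed, with $|U|=n$. Proposition 3 of TR allows large errors in rows that are seldom used twice. To keep this feature, we count only the returns to a state, and define

$$K=\max_{P_{ij}>0}\frac{P_{ij}}{\theta_{ij}}\ge1,\qquad \lambda=\sum_{i\in U_+}(G_i-1)c_i .$$

**Theorem 2** *If $\lambda\le(4(n+1)K^n)^{-2}$, then $1+V\le3K^n$. Consequently, learned matrices have uniform weak P-BRE whenever $K$ is bounded in the weak sense and $\lambda\to0$ in probability. The condition on $\lambda$ follows from the condition on $K$ if the nominal probability of every cycle in $U$ tends to zero.*

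*Proof.* Let $\delta=1/(4(n+1)K^n)\le1/8$ and $F=\{i\in U_+:f_i\le\delta\}$. Let $\theta'$ agree with $P$ on the rows in $F$ and with $\theta$ on the other rows. We mark its associated quantities with a prime. Since $G_i-1=f_iG_i$, (2) and (7) give

$$\kappa'\le\sum_{i\in U_+\setminus F}G_ic_i\le\lambda/\delta\le\delta,\qquad V'\le2\delta .$$

Fix $i\in U_+$. For each $\mathbf x\in\mathscr X_i$,

$$R'(\mathbf x)\le2P(\mathbf x)+\frac{(P(\mathbf x)-\theta'(\mathbf x))^2}{\theta'(\mathbf x)},$$

and the last terms sum over $\mathscr X_i$ to at most $V'$. Let $\mathscr A\subset\mathscr X_i$ consist of the paths with more than $n$ visits to $F$. Such a path visits some state of $F$ twice, so $P(\mathscr A)\le n\delta$. Therefore

$$R'(\mathscr A)\le2n\delta+2\delta=\frac1{2K^n}.$$

Call the part of a path up to its $(n+1)$-th visit to $F$ a *block*. The continuations of a block ending at $j$ have $R'$-weight $v_j'\ge1$. Thus the blocks starting at $i$ have total $R'$-weight at most $1/(2K^n)$. We have $R\le KR'$ on the rows in $F$ and $R=R'$ elsewhere, and a block uses exactly $n$ transitions from states of $F$. So the blocks starting at $i$ have total $R$-weight at most $1/2$.

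Every path to $B$ consists of some number of blocks followed by a path with at most $n$ visits to $F$. From any state, paths of the latter kind have $R$-weight at most $K^n(1+2\delta)$. Summing over the number of blocks gives $v_i\le2K^n(1+2\delta)\le3K^n$. The P-BRE statement follows at once.

For the last assertion, note that a cycle has the same probability under $P$ and $\bar\theta$. A path that returns to its starting state completes a cycle within its first $n$ steps, and there are boundedly many such initial segments. Hence $\max_if_i\to0$. Since $c_i\le K-1$, we get $\lambda\le n(K-1)\max_i(G_i-1)\to0$ in probability. $\square$

The last assertion recovers Proposition 3 of TR, now from every starting state. In Example 1, which their result does not cover, Theorem 2 applies whenever $\delta=o(\sqrt\varepsilon)$, whereas the variance is infinite at $\delta=\sqrt\varepsilon$.

## 6 CROSS-ENTROPY ESTIMATORS

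By (2), it suffices to learn row $i$ with a divergence that is small compared with $1/G_i$. This precision may be extreme. However, a zero-variance path from $i$ supplies $G_i$ observations of that row on average, and we show that the two effects cancel.

In this section $\mathscr S$ is finite, and the nominal chain leaves $U$ almost surely from every state. Let $d_i$ be the number of *successors* of $i$, that is, states $j$ with $\bar\theta_{ij}>0$. Let $d\ge\sum_{i\in U}d_i$. The letter $C$ now denotes absolute constants.

### 6.1 One Learning Step

A *weighted path* from $i$ is a random pair $(\mathbf X,W)$ with $W\ge0$ such that

$$\mathbb E[Wf(\mathbf X)]=\sum_{\mathbf x\in\mathscr X_i}\bar\theta(\mathbf x)f(\mathbf x)\qquad\text{for all }f\ge0 . \tag{8}$$

The standard example is a path simulated under an IS matrix, with $W=Z_i$. For $i\in U_+$ we write $w=W/\mu_i$, so that $\mathbb E[wf]=\mathbb E_i^*[f]$. Let $N_{ij}$ count the transitions $i\to j$ of a path, and let $N_i=\sum_jN_{ij}$.

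Given $\tau>0$, a sample size $n_1$ and an odd integer $m$, the CE step does the following for each $i\in U$.

1. Draw $m$ independent batches, each of $n_1$ i.i.d. weighted paths from $i$.
2. In each batch and for each successor $j$, compute
$$q_{ij}=\frac{\sum_{l=1}^{n_1}W_l\,(N_{ij}(\mathbf X_l)+\tau)}{\sum_{l=1}^{n_1}W_l\,(N_i(\mathbf X_l)+\tau d_i)} .$$
If all weights vanish, set $q_{ij}=\bar\theta_{ij}$.
3. Take the median of each entry over the batches, and normalize the row to obtain $\widehat\theta_{i\cdot}$.

For $m=1$ this is the usual CE update with a pseudo-count $\tau$, applied to paths started at $i$. The rows of $\widehat\theta$ have the same supports as those of $\bar\theta$. So $\widehat\theta$ is an IS matrix and its paths terminate.

**Theorem 3** *Let $\eta\in(0,1]$ and $\tau=\eta/(160d)$. Suppose that $H>0$ and $\beta\ge0$ satisfy $\mathbb E[w\,I\{w>H\}]\le\beta^2$ for every starting state in $U_+$. Then the output of the CE step satisfies*

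$$\overline{\mathbb P}(V>\eta)\le d\,\Delta^{(m+1)/2},\qquad\text{where}\quad \Delta=\frac{24}{\sqrt\tau}\Big(\sqrt{H/n_1}+2\beta\Big).$$

*Proof.* Fix $i\in U_+$, a successor $j$ and a batch. Write $\langle f\rangle=n_1^{-1}\sum_lw_lf(\mathbf X_l)$. We use the truncation argument of Chatterjee and Diaconis (2018). If $\mathbb E_i^*[f^2]\le\sigma^2$, then $\mathbb E[w^2f^2I\{w\le H\}]\le H\sigma^2$. By the Cauchy-Schwarz inequality, $\mathbb E[w|f|I\{w>H\}]\le\sigma\beta$. Hence

$$\overline{\mathbb E}\,\big|\langle f\rangle-\mathbb E_i^*[f]\big|\le\sigma\big(\sqrt{H/n_1}+2\beta\big). \tag{9}$$

Under $\mathbb P_i^*$, the count $N_i$ is geometric with mean $G_i$, so its second moment is at most $2G_i^2$. The variable $\zeta=N_{ij}-P_{ij}N_i$ is a sum of martingale differences, with mean 0 and second moment $G_iP_{ij}(1-P_{ij})$. Put $\delta=\sqrt\tau/2$. By (9) and Markov's inequality, with probability at least $1-\Delta/4$,

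$$|\langle1\rangle-1|\le\delta,\qquad|\langle N_i\rangle-G_i|\le\sqrt2\,\delta G_i,\qquad\langle\zeta\rangle^2\le\delta^2G_iP_{ij}. \tag{10}$$

Assume (10), and let $a=\tau\langle1\rangle$, $g=\langle N_i\rangle$, $y=P_{ij}g$ and $z=\langle\zeta\rangle$. Then

$$\tfrac34\tau\le a\le\tfrac54\tau,\qquad g\ge G_i/2\ge ad_i,\qquad z^2\le ay .$$

We have $q_{ij}=(a+y+z)/(g+ad_i)$, and $a+y+z\ge(a+y)/2$ because $|z|\le\sqrt{ay}$. Therefore

$$\frac{(q_{ij}-P_{ij})^2}{q_{ij}}=\frac{(z+a-ad_iP_{ij})^2}{(g+ad_i)(a+y+z)}\le\frac{4a(a+y)+2a^2d_i^2P_{ij}^2}{g(a+y)/2}.$$

Using $P_{ij}/(a+y)\le1/g$ and $ad_i\le g$, we obtain

$$\frac{(q_{ij}-P_{ij})^2}{q_{ij}}\le\frac{8a+4ad_iP_{ij}}{g}\le\frac{\tau\,(20+10d_iP_{ij})}{G_i}. \tag{11}$$

The left side of (11) is convex in $q_{ij}>0$, and the final bound is deterministic. So the values that satisfy this bound form an interval. The median $\tilde q_{ij}$ lies in it unless (10) fails in at least $(m+1)/2$ batches, which has probability at most $2^m(\Delta/4)^{(m+1)/2}\le\Delta^{(m+1)/2}$. Outside an event of probability $d\Delta^{(m+1)/2}$, all medians therefore satisfy the bound. In that case

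$$e_i:=\sum_j\frac{(\tilde q_{ij}-P_{ij})^2}{\tilde q_{ij}}\le\frac{30\tau d_i}{G_i}\le1 .$$

Let $S_i=\sum_j\tilde q_{ij}$. After normalization,

$$1+c_i=S_i\sum_j\frac{P_{ij}^2}{\tilde q_{ij}}=S_i(e_i+2-S_i)\le\Big(1+\frac{e_i}2\Big)^2 .$$

Thus $G_ic_i\le40\tau d_i$. By (2), $\kappa\le\eta/4$, and (7) gives $V\le\eta$. $\square$

**Proposition 3** *Let $\eta\in(0,1]$, $\gamma\in(0,1)$ and $\tau=\eta/(160d)$. The CE step gives $\overline{\mathbb P}(V>\eta)\le\gamma$ in each of the following cases.*

*(i) $\mathbb E[w^2]\le M_0$ from every state of $U_+$, $n_1\ge CM_0d^2/\eta^2$, and $m\ge2\log_2(d/\gamma)$.*

*(ii) The paths are simulated under a matrix $\theta_0$ with the same support as $\bar\theta$ and with accumulated divergence at most $\kappa_0<\infty$, $m=1$, and $n_1$ exceeds a number that depends only on $\kappa_0,d,\eta,\gamma$.*

*Proof.* In case (i), take $H=\sqrt{M_0n_1}$ and $\beta^2=M_0/H$. Then $\Delta=72(M_0/n_1)^{1/4}/\sqrt\tau$, which is at most $1/2$ for a suitable $C$.

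In case (ii), $w=P(\mathbf X)/\theta_0(\mathbf X)$ on $\mathscr X_i$. The Kullback-Leibler divergence of a row is at most its chi-square divergence, so the chain rule gives $\mathbb E_i^*[\log w]\le\kappa_0$. Also $\mathbb E_i^*[(\log w)^-]\le\mathbb E_i^*[1/w]\le1$. For $H>1$, it follows that

$$\mathbb E[wI\{w>H\}]=\mathbb P_i^*(w>H)\le(\kappa_0+1)/\log H .$$

Choose $H$, and then $n_1$, large enough that $d\Delta\le\gamma$. $\square$

### 6.2 Learning Without a Good Initial Matrix

Proposition 3 needs a reasonable presimulation law. We build one by admitting the states one at a time, in analogy with state reduction for linear systems (Grassmann, Taksar, and Heyman 1985). Let $n=|U|$ and $D=\max_{i\in U}d_i$.

**Theorem 4** *Consider any finite chain that leaves $U$ almost surely, and let $\eta\in(0,1]$ and $\gamma\in(0,1)$. The sequence of CE steps constructed below simulates at most*

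$$C\,n^3Dd^2\,\eta^{-2}\log(2nd/\gamma)$$

*trajectories, and returns an IS matrix with $\overline{\mathbb P}(V\le\eta)\ge1-\gamma$.*

*Proof.* Label $U=\{1,\dots,n\}$, and let $A_k=\{1,\dots,k\}$. A *target* at stage $k$ is either $Y=B$ or $Y=\{j\}$ with $k<j\le n$. Problem $(k,Y)$ is to estimate the probability that the chain, stopped on leaving $A_k$, ends in $Y$. Stage $k$ performs one CE step for each target, with fresh samples, and produces matrices $\widehat\theta^{k,Y}$. We say that the stage *succeeds* if each of these has $V\le\eta$ for its own problem. Stage 0 is empty, and problem $(n,B)$ is the original one.

Suppose that stage $k-1$ has succeeded. We construct weighted paths from $i\in A_k$ for problem $(k,Y)$ out of four independent pieces. A piece simulated under a learned matrix receives its IS weight, which is zero if it misses its target.

- *Direct piece.* Simulate from $i$ under $\widehat\theta^{k-1,Y}$. If $i=k$, the weight is 0.
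- *Entrance piece.* Simulate from $i$ under $\widehat\theta^{k-1,\{k\}}$. If $i=k$, use the path of length zero with weight 1.
- *Loop piece.* Run the nominal chain from $k$ until it leaves $A_k$, and keep the part up to its last visit to $k$. The weight is the number of visits to $k$ in a second, independent run.
- *Exit piece.* Choose a successor $j$ of $k$ uniformly, with weight $d_k\bar\theta_{kj}$. If $j\in Y$, stop. If $j\in A_{k-1}$, continue under $\widehat\theta^{k-1,Y}$ and multiply the weights. Otherwise the weight is 0.

Let $\Gamma$ be the mean number of visits to $k$ in a nominal run. The probability of never returning to $k$ is $1/\Gamma$, so the loop piece equals a given loop $\boldsymbol\ell$ with probability $\bar\theta(\boldsymbol\ell)/\Gamma$. Its weight is independent of it, with mean $\Gamma$ and second moment at most $2\Gamma^2$. Thus the loop piece satisfies (8) for the class of loops at $k$ in $A_k$. The other three pieces satisfy (8) for their classes by construction.

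Since $\eta\le1$, the second moment of the weight is at most twice its squared mean for the direct and entrance pieces as well. For the exit piece it is at most $2D$ times the squared mean.

Now toss a fair coin. Return either the direct piece, or the concatenation of the other three pieces with the product of their weights. In both cases, double the weight. A successful path of problem $(k,Y)$ either avoids $k$, or splits uniquely at its first and last visits to $k$. Hence (8) holds for this problem. If $h_0$ and $h_1$ are the nominal probabilities of these two kinds of successful path, then

$$\mathbb E[W^2]\le2\,(2h_0^2+8Dh_1^2)\le16D\,(h_0+h_1)^2 .$$

So Proposition 3(i) applies with $M_0=16D$, conditionally on the earlier stages. There are at most $n^2$ problems, and we allow each a failure probability of $\gamma/n^2$. All stages then succeed with probability at least $1-\gamma$. Each problem uses at most $n\,m\,n_1$ weighted paths, and each weighted path needs at most four trajectories. This gives the stated count. $\square$

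**Remark 2** For a fixed state space and confidence level, the number of trajectories in Theorem 4 does not depend on $\varepsilon$. In this sense it provides the bounded presimulation effort discussed in Remark 2 of TR. Weak P-BRE concerns all confidence levels at once, and holds as soon as the number of batches tends to infinity as $\varepsilon\to0$, however slowly. Along a sequence $\varepsilon_k\downarrow0$, the choice $\gamma=(k+1)^{-2}$ and a union bound give strong P-BRE with $O(\log k)$ trajectories at $\varepsilon_k$.

**Remark 3** The guarantee for this CE step cannot hold in expectation. In Example 2, there is a positive probability that every sampled path jumps directly to $b$. For small $\varepsilon$, the learned matrix then has $R_{ss}>1$ and infinite variance. Note also that we count trajectories and not transitions, and that high-probability cycles make trajectories long. Theorem 4 concerns the statistical cost of learning. It does not claim to beat a direct solution of the linear system for $\mu$.

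## 7 $M/M/1/b$ MODEL

Let $U=\{1,\dots,b-1\}$, $B=\{b\}$ and $O=\{0\}$, with $\bar\theta_{i,i+1}=\varepsilon$ and $\bar\theta_{i,i-1}=1-\varepsilon$. Proposition 5 of TR obtains P-BRE for the CE method by taking $n_1$ large for each $\varepsilon$, without a bound on its growth. Theorem 3 gives sample sizes that do not depend on $\varepsilon$.

**Proposition 4** *Let $\eta\in(0,1]$ and $\gamma\in(0,1)$. One CE step with $\tau=\eta/(320(b-1))$ gives $\overline{\mathbb P}(V\le\eta)\ge1-\gamma$ in each of the following cases.*

*(i) $\varepsilon\in(0,1)$, the presimulation uses the symmetric random walk, $m=1$, and $n_1\ge C2^bb^3/(\eta\gamma^2)$.*

*(ii) $\varepsilon\le1/3$, the presimulation swaps the upward and downward probabilities, $m\ge2\log_2(2b/\gamma)$, and $n_1\ge Cb/\eta$.*

*Proof.* Here $d=2(b-1)$. A path from $i$ to $b$ with $k$ downward steps has nominal probability $\varepsilon^{b-i}(\varepsilon(1-\varepsilon))^k$, and $\mu_i\ge\varepsilon^{b-i}$. In case (i), therefore,

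$$w\le2^{b-i}(4\varepsilon(1-\varepsilon))^k\le2^{b-1}.$$

Apply Theorem 3 with $H=2^{b-1}$ and $\beta=0$.

In case (ii), the likelihood ratio is the same for all paths from $i$ to $b$. On these paths, $w$ is thus the reciprocal of the probability of reaching $b$ under the swapped matrix. By the gambler's ruin formula, that probability is at least $1-\varepsilon/(1-\varepsilon)\ge1/2$. Apply Theorem 3 with $H=2$ and $\beta=0$, choosing $C$ so that $\Delta\le1/2$. $\square$
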